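# How Reference Refresh Collapses LLM Alignment: From Arbitrary Preferences to a Sharp Age Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative preference optimization uses earlier models both to generate comparisons and as the reference policy. This loop is known to oscillate on certain cyclic preferences and to collapse on strongly transitive ones. We prove that collapse needs no transitivity. Suppose each round samples from the previous policy and regularizes toward it. Then for every preference matrix without ties, every update strength and almost every initial model, the time-averaged entropy tends to zero. This holds for DPO, IPO and general smooth convex losses with positive curvature and finite pairwise optima. The model gives essentially one response at a time, and for DPO the time shares of the responses approach the maximal lotteries of the log-odds matrix. We then ask which pipelines escape. Let the reference and the sampler average past checkpoints with age distributions $N$ and $M$. For small updates, the outcome is decided by the sign of $\kappa=\mathbb E[N^2]/(2\mathbb E N)-\mathbb EM$. If $\kappa<0$, every such loss collapses. If $\kappa>0$, IPO converges to a maximal lottery from every start, and every loss converges locally near a fully mixed one.

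## 1 Introduction

Large language models (LLMs) are often aligned over many rounds. In each round, a recent model generates responses, annotators compare them, and a new model is fitted with a regularizer toward a reference policy. Usually the reference is itself a recent model. The long-run behavior of this loop determines whether the deployed model can keep representing annotators who disagree.

Chen, He, Jordan and Yao (2026) modeled the loop as a dynamical system for Identity Preference Optimization (IPO) and Direct Preference Optimization (DPO). They found two failure modes. Under rock–paper–scissors preferences, the uniform policy can be linearly unstable. Under strongly transitive preferences, the policy concentrates on the best response. They suggested that such effects extend to other losses, and asked how sampling and reference updates should be controlled.

These results leave open the case in which diversity matters most. Under strong transitivity, the Nash policy of the preference game is itself deterministic. When no response beats all others, the Nash policy is typically mixed (Liu et al., 2025), so one might hope that cyclic preferences keep the model diverse.

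We first show that they do not (Section 3). With a fully refreshed reference, the model is nearly deterministic in almost all rounds, for every tie-free preference matrix and almost every initialization. For generic preferences, only $O(\log T)$ of the first $T$ rounds give appreciable probability to three responses. Without a Condorcet winner, the two failure modes therefore occur together: the policy moves forever among nearly deterministic policies. We identify the time shares of these policies, and show that a weak fixed anchor does not restore diversity.

We then turn to pipeline design (Section 4). For stationary rules that average past checkpoints, one number separates collapse from convergence when updates are small. For example, an exponential moving average reference collapses if its refresh rate exceeds $2/3$. Averaging the last two checkpoints also collapses, whereas averaging the last three makes IPO converge to an exact Nash policy.

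### 1.1 Related work

**Preference optimization.** DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024) belong to the family of convex pairwise losses of Tang et al. (2024). Nash learning (Munos et al., 2024) targets maximal lotteries (Fishburn, 1984), and Calandriello et al. (2024) connect it to online IPO. Moving references are studied by Gorbatovski et al. (2024) and, in self-play, by Savcı (2026). We use the model of Chen et al. (2026), whose collapse theorems assume strong transitivity and whose oscillation results come from linearizing a three-response example.

**Instability of multiplicative weights.** Fully refreshed IPO is multiplicative-weights self-play in a symmetric zero-sum game. Bailey and Piliouras (2018) show that multiplicative weights approaches the boundary of the simplex, which does not imply low entropy. The closest work is that of Cheung and Piliouras (2019, 2020), from whom we take the idea of comparing volume expansion with the polynomial volume of the reachable region. In generic two-player zero-sum games, they show that a dense set of starting points comes within $\delta$ of a pure profile, if the step size is small in terms of $\delta$. In self-play, we obtain almost every start, almost all rounds and every step size. We also treat nonlinear updates such as DPO, and updates with memory. Bailey et al. (2021) prove concentration near pure strategies when actions are sampled at random. Our dynamics have no noise.

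**Optimism and delay.** Optimistic multiplicative weights converges in the last iterate (Daskalakis and Panageas, 2019). The preprint arXiv:2612.48891 gives thresholds on its optimism coefficient and identifies the limiting support. On-policy IPO with an exponential moving average reference reduces to this algorithm, so we claim no novelty for convergence in that case. Fujimoto et al. (2025) offset a fixed delay by extra optimism, and compute the analogue of $\kappa$ for unconstrained matching pennies. Section 4 treats general checkpoint averages and proves global collapse on the unstable side.

## 2 Preliminaries

Fix a prompt with responses $[K]$, and let $\Delta_K^\circ$ be the interior of the simplex $\Delta_K$. We use the following objects.

- A *preference matrix* $P\in[0,1]^{K\times K}$ satisfies $P_{ij}+P_{ji}=1$. It has *no ties* if $P_{ij}\ne\frac12$ for $i\ne j$. A *Condorcet winner* is a response $i$ with $P_{ij}>\frac12$ for all $j\neq i$.
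- A *sampler* $\mu\in\Delta_K^\circ$ generates both responses of a comparison independently.
- The *maximal lotteries* of a skew-symmetric matrix $G$ form the set $\mathrm{ML}(G)=\{p\in\Delta_K:Gp\le0\}$. The Nash policies of $P$ are $\mathrm{ML}(A)$, where $A_{ij}=P_{ij}-\frac12$.

### 2.1 Preference optimization with a convex loss

**Definition 1.** A loss $\ell\in C^3(\mathbb R)$ is *admissible* for $P$ if $\ell''>0$, $\ell'(0)<0$, and each function
$$f_{ij}(u)=P_{ij}\ell(u)+P_{ji}\ell(-u)$$
has a minimizer $G_{ij}$. We call $G$ the *margin matrix*, and let $B$ be a bound on $\max_{ij}|G_{ij}|$.

The matrix $G$ is skew-symmetric and has the same signs as $A$. IPO has $\ell(u)=(u-\frac12)^2$ and $G=A$. DPO has $\ell(u)=\log(1+e^{-u})$ and $G_{ij}=\log(P_{ij}/P_{ji})$, and is admissible when all $P_{ij}\in(0,1)$. We assume admissibility throughout.

One round minimizes $\sum_{ij}\mu_i\mu_jP_{ij}\ell(\theta_i-\theta_j)$ over policies $\pi$, where $\theta=\beta^{-1}\log(\pi/\pi_{\rm ref})$ and $\beta>0$ is the update strength. The solution is
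$$\pi\propto\pi_{\rm ref}\odot e^{\beta\theta(\mu)},\qquad \theta(\mu)=\arg\min_\theta\sum_{i,j}\mu_i\mu_jf_{ij}(\theta_i-\theta_j).\tag{1}$$
The last objective is coercive and strictly convex modulo constants, so $\theta(\mu)$ is unique up to a shift. For IPO, $\theta(\mu)=A\mu$.

The letter $C$ denotes positive constants that depend only on $\ell$, $B$, an upper bound on $\beta$ and, in Section 4, the schedule. They do not depend on $K$.

### 2.2 Two measures of diversity

**Definition 2.** The *contrast* and the *cyclic residual* of a policy are
$$D(\pi)=\sum_{i,j}\pi_i\pi_jG_{ij}^2,\qquad \mathcal E(\pi)=\frac13\sum_{i,j,k}\pi_i\pi_j\pi_k\,(G_{ij}+G_{jk}+G_{ki})^2 .$$

The contrast vanishes exactly when all responses in the support of $\pi$ are tied. The cyclic residual is the part of the contrast that no reward vector explains, as in the Hodge decomposition of Jiang et al. (2011). We write $H(\pi)$ for the Shannon entropy.

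## 3 Refreshing the Reference Collapses the Policy

### 3.1 Collapse does not need transitivity

In the basic pipeline, the previous policy is both the sampler and the reference:
$$\pi_t\propto\pi_{t-1}\odot e^{\beta\theta(\pi_{t-1})},\qquad t\ge1.\tag{2}$$

**Theorem 3.** *For every $P$, every admissible loss, every $\beta>0$ and Lebesgue-almost every $\pi_0\in\Delta_K^\circ$, the dynamics (2) satisfy the following.*

*(i) For all large $T$, $\ \sum_{t\le T}\mathcal E(\pi_t)\le CK\beta^{-2}\log T$.*

*(ii) For all large $T$, $\ \frac1T\sum_{t\le T}D(\pi_t)\le C/\log T$.*

*(iii) If $P$ has no ties, then*
$$\frac1T\sum_{t\le T}H(\pi_t)\to0\qquad\text{and}\qquad \mathrm{dist}\Big(\frac1T\sum_{t\le T}\pi_t,\ \mathrm{ML}(G)\Big)\to0 .$$

An exceptional set is necessary, because every fully mixed Nash policy is a fixed point of (2). Part (ii) allows ties, and says that diversity can survive only among responses between which annotators are indifferent.

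**Corollary 4.** *For almost every $\pi_0$, the following hold.*

*(a) Suppose $G_{ij}+G_{jk}+G_{ki}\ne0$ for all distinct $i,j,k$, and fix $\varepsilon>0$. In all but $O(\log T)$ of the first $T$ rounds, two responses carry probability at least $1-\varepsilon$.*

*(b) Suppose $P$ has no ties and no Condorcet winner. Then $\pi_t$ does not converge, its most likely response changes infinitely often, and*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\max_i(P\pi_t)_i\ \ge\ \min_j\max_iP_{ij}\ >\ \tfrac12 .$$

Thus diversity appears across successive models, while a typical single model is nearly deterministic and loses a majority vote to some fixed response.

Theorem 3(iii) also identifies the voting rule that iterative DPO implements over time. It is the maximal lottery of the log-odds matrix, which also underlies the Nash averaging of Balduzzi et al. (2018). This can differ from the fixed point of the dynamics. On a three-cycle, the maximal lottery is proportional to $(G_{23},G_{31},G_{12})$. For $P_{12}=P_{23}=0.6$ and $P_{31}=0.99$, the unique interior fixed point of DPO gives response 2 probability about $0.71$. Yet almost every DPO trajectory spends about $85\%$ of its time near that response.

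The proof has two steps. First, the derivative of $\theta$ with respect to the sampler's logits is skew-adjoint, and its squared norm is comparable to $\mathcal E$. Each round therefore expands volume in logit space by a factor of at least $1+\beta^2\mathcal E/C$. Only polynomial volume is reachable in $T$ rounds, which gives (i). Second, while $\mathcal E$ is small, the policy climbs an almost fixed bounded reward. It cannot climb for long, which gives (ii). The details are in Appendices A and B.

### 3.2 A weak anchor does not prevent collapse

Chen et al. (2026) also mix a fixed anchor $\pi_{\rm ref}\in\Delta_K^\circ$ into the reference:
$$\pi_t\propto\pi_{t-1}^{\alpha}\odot\pi_{\rm ref}^{1-\alpha}\odot e^{\beta\theta(\pi_{t-1})}.\tag{3}$$

**Theorem 5.** *Let $\alpha\in[\frac12,1)$, $\Lambda=\log(1/\min_i\pi_{{\rm ref},i})$ and $\Gamma=\beta^2/\big((1-\alpha)(K+\Lambda)\big)$. For every $P$, every admissible loss and almost every $\pi_0$, the dynamics (3) satisfy*
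$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathcal E(\pi_t)\le\frac{CK(1-\alpha)}{\beta^2}.$$
*If $\Gamma\ge2$, then also $\limsup_T\frac1T\sum_{t\le T}D(\pi_t)\le C/\log\Gamma$.*

Without ties, the long-run average entropy therefore vanishes as $\beta^2/(1-\alpha)\to\infty$ with $\beta$ bounded. This is the correct scale. For IPO on rock–paper–scissors with margin $a<\frac12$ and a uniform anchor, Chen et al. compute the squared spectral radius $\alpha^2+a^2\beta^2/3$ at the uniform policy. That policy thus attracts an open set whenever $\beta^2\le1-\alpha$.

For IPO, both theorems also cover the mixed sampler $\lambda\pi_{t-1}+(1-\lambda)\mu_{\rm off}$ of that paper. Put $u=A\mu_{\rm off}$ and $A^\lambda_{ij}=\lambda A_{ij}+(1-\lambda)(u_i-u_j)$. The fitted reward equals $A^\lambda\pi_{t-1}$ up to a constant. The dynamics are therefore on-policy IPO with strength $2\beta$ for the preference matrix with entries $\frac12+\frac12A^\lambda_{ij}$, and the theorems apply to that matrix.

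## 4 The Ages of the Reference and the Sampler Decide the Outcome

We now let the reference and the sampler be built from all earlier checkpoints. We average logits, which for a tabular softmax policy is the same as averaging parameters.

**Definition 6.** A *schedule* is a pair of random ages $N,M\in\{1,2,\dots\}$ with exponentially decaying laws $(a_k)$ and $(b_k)$, where $\gcd\{k:a_k>0\}=1$. With $\pi_t=\pi_0$ for $t\le0$, its dynamics are
$$\pi_{\rm ref}^{(t)}\propto\prod_{k\ge1}\pi_{t-k}^{a_k},\qquad \mu_t\propto\prod_{k\ge1}\pi_{t-k}^{b_k},\qquad \pi_t\propto\pi_{\rm ref}^{(t)}\odot e^{\beta\theta(\mu_t)} .\tag{4}$$
The *lead* of the schedule is
$$\kappa=\frac{\mathbb E[N^2]}{2\,\mathbb EN}-\mathbb EM .$$

The first term is the mean residual life of a renewal process with gaps $N$. So $\kappa$ measures how much fresher the sampler is than the reference.

**Theorem 7.** *Fix a schedule with $\kappa\neq0$. There is $\beta_0>0$, depending only on $\ell$, $B$ and the schedule, such that the following hold for all $\beta\in(0,\beta_0]$.*

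*(a) **(Collapse.)** If $\kappa<0$, then for every $P$ and almost every $\pi_0$, the dynamics (4) satisfy all conclusions of Theorem 3 and Corollary 4.*

*(b) **(Global convergence for IPO.)** If $\kappa>0$, then for every $P$ and every $\pi_0\in\Delta_K^\circ$, the IPO iterates converge to a Nash policy whose support contains the support of every Nash policy. Moreover, $\mathrm{KL}(p\|\pi_t)\le\mathrm{KL}(p\|\pi_0)+C\beta$ for every Nash policy $p$ and every $t$.*

*(c) **(Local convergence for every loss.)** If $\kappa>0$ and $p$ is a fully mixed Nash policy, then for all $\pi_0$ in a neighborhood of $p$, the iterates converge to a fully mixed Nash policy.*

By (c), the threshold in (a) is sharp for every admissible loss. The table evaluates it for common schedules. An exponential moving average (EMA) with rate $\tau$ has $a_k=\tau(1-\tau)^{k-1}$.

| Reference | Sampler | $\kappa$ | $\kappa<0$ when |
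|---|---|---|---|
| previous policy | previous policy | $-1/2$ | always |
| EMA | previous policy | $1/\tau-3/2$ | $\tau>2/3$ |
| EMA | $\pi_{t-m}$ | $1/\tau-1/2-m$ | $\tau>2/(2m+1)$ |
| EMA | the same EMA | $-1/2$ | always |
| mean of last $n$ policies | previous policy | $(2n-5)/6$ | $n\le2$ |

The fourth row shows that a slow reference is not enough. The sampler must also run ahead of it. When $\kappa>0$, IPO needs no fixed anchor, and its limit has no regularization bias.

The difficulty in (a) is that the state now includes past checkpoints and has contracting directions, so its volume need not expand. We follow the cumulative reward as a function of the initial model instead, and express its Jacobian as one determinant over all rounds (Appendix C).

## 5 Conclusions

Entropy collapse in iterative alignment is a property of the refresh schedule. It occurs for cyclic as well as transitive preferences, and for every admissible loss. For stationary checkpoint averages and small updates, the lead $\kappa$ gives a design rule that requires no knowledge of the preferences.

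Our results concern population objectives and tabular policies. They are asymptotic, and the onset of collapse may depend on $K$. We do not know whether the rate $1/\log T$ is tight. We leave open the case $\kappa=0$, large updates with memory, and, for losses other than IPO, affine off-policy mixing and the global behavior when $\kappa>0$.

## Appendix A. The Sampling-to-Solution Map

Logits and rewards lie in $V=\mathbb R^K/\mathbb R\mathbf 1$. Let $\operatorname{osc}v=\max_iv_i-\min_iv_i$ and
$$\|v\|_\mu^2=\operatorname{Var}_\mu(v)=\tfrac12\sum_{i,j}\mu_i\mu_j(v_i-v_j)^2 .$$
We write $\|\cdot\|_{\mathrm{HS},\mu}$ for the Hilbert–Schmidt norm on $(V,\operatorname{Cov}_\mu)$, and $\asymp$ for equality up to factors $C$. If $\mu=\operatorname{softmax}(y)$, $\mu'=\operatorname{softmax}(y')$ and $\operatorname{osc}(y'-y)\le r$, then $e^{-r}\le\mu_i'/\mu_i\le e^r$. Hence
$$\|v\|_{\mu'}\le e^{r}\|v\|_\mu,\qquad D(\mu')\le e^{2r}D(\mu),\qquad\mathcal E(\mu')\le e^{3r}\mathcal E(\mu).\tag{5}$$

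The first-order condition for (1) is
$$\sum_j\mu_jf_{ij}'(\theta_i-\theta_j)=0\qquad\text{for all }i.\tag{6}$$
The Hessian is positive definite on $V$, so $y\mapsto\theta(\operatorname{softmax}y)$ is $C^1$. Let $J(y)$ be its derivative, and put $q(y)=-\operatorname{tr}(J(y)^2)$.

**Lemma 8.** *Let $\mu=\operatorname{softmax}(y)$, $\theta=\theta(\mu)$, $J=J(y)$ and $q=q(y)$.*

*(a) $\operatorname{osc}\theta\le C$.*

*(b) $\sum_{ij}\mu_i\mu_j(G_{ij}-\theta_i+\theta_j)^2\asymp\mathcal E(\mu)$.*

*(c) $J$ is skew-adjoint for some inner product on $V$. Also $q\asymp\|J\|_{\mathrm{HS},\mu}^2\asymp\mathcal E(\mu)\le C$ and $\operatorname{osc}(Jv)\le C\|v\|_\mu$.*

*(d) If $\operatorname{osc}(y'-y)\le r$, then $\|J(y')-J\|_{\mathrm{HS},\mu}\le Cre^{Cr}\sqrt q$.*

*Proof.* (a) Put $c_1=|\ell'(0)|$, $c_2=\min_{|u|\le B+1}\ell''(u)$ and $c=c_2/(c_1+c_2)$. Then $f'_{ij}\ge-c_1$ on $[0,\infty)$ and $f'_{ij}\ge c_2$ on $[B+1,\infty)$. So any random pair $(i,j)$ with $\theta_i\ge\theta_j$ and $\mathbb Ef'_{ij}(\theta_i-\theta_j)=0$ satisfies $\theta_i-\theta_j\le B+1$ with probability at least $c$.

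First take $i$ to be a maximizer of $\theta$ and $j\sim\mu$. By (6), $\mu\{\theta\ge\max\theta-B-1\}\ge c$.

Next let $U=\{\theta>s\}$ with $\min\theta\le s<\max\theta$. Multiply (6) by $\mu_i$ and sum over $i\in U$. The terms with $j\in U$ cancel, so the observation applies to independent $i\sim\mu(\cdot\mid U)$ and $j\sim\mu(\cdot\mid U^c)$. It gives $\mu\{\theta>s+B+1\}\le(1-c)\mu\{\theta>s\}$, which is trivial for $s\ge\max\theta$. Therefore $\mu\{\theta>\min\theta+n(B+1)\}\le(1-c)^n$. Choosing $n$ with $(1-c)^n<c$ yields $\operatorname{osc}\theta\le(n+1)(B+1)$.

(b) Let $v=G\mu$ and $Z_{ij}=G_{ij}-v_i+v_j$. Then $Z$ is skew-symmetric and $Z\mu=0$, so $v$ minimizes $\sum\mu_i\mu_j(G_{ij}-v_i+v_j)^2$. We may replace $G$ by $Z$ in the definition of $\mathcal E$. The cross terms then vanish, so this minimum equals $\mathcal E(\mu)$. This gives the lower bound. For the upper bound, $f_{ij}(u)-f_{ij}(G_{ij})\asymp(u-G_{ij})^2$ for $|u|\le C$, and $\theta$ does at least as well as $v$ in (1).

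(c) Let $W_{ij}=f''_{ij}(\theta_i-\theta_j)$ and $R_{ij}=-f'_{ij}(\theta_i-\theta_j)$. The matrix $W$ is symmetric, with $W_{ij}\asymp1$ by (a). The matrix $R$ is skew-symmetric, with $R\mu=0$ and $|R_{ij}|\asymp|G_{ij}-\theta_i+\theta_j|$. Differentiating (6) in direction $v$ gives
$$\sum_j\mu_jW_{ij}\big((Jv)_i-(Jv)_j\big)=\sum_j\mu_jR_{ij}v_j .\tag{7}$$
Multiplying by $\mu_iu_i$ and summing gives $L(u,Jv)=S(u,v)$, where
$$L(u,v)=\tfrac12\sum_{i,j}\mu_i\mu_jW_{ij}(u_i-u_j)(v_i-v_j),\qquad S(u,v)=\sum_{i,j}\mu_i\mu_jR_{ij}u_iv_j .$$
Here $L$ is an inner product with $L(v,v)\asymp\|v\|_\mu^2$, and $S$ is skew-symmetric. So $J$ is skew-adjoint for $L$, and $q$ is its squared Hilbert–Schmidt norm for $L$. By (b),
$$q\asymp\|J\|_{\mathrm{HS},\mu}^2\asymp\|S\|^2_{\mathrm{HS},\mu}=\sum_{i,j}\mu_i\mu_jR_{ij}^2\asymp\mathcal E(\mu)\le3B^2 .$$
Finally, take the representatives of $v$ and $Jv$ with $\mu$-mean zero. Then (7) gives $|(Jv)_i|\le C(\|Jv\|_\mu+\|v\|_\mu)\le C\|v\|_\mu$.

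(d) Use primes for objects at $y'$. Integrating (c) along the segment from $y$ to $y'$ and using (5),
$$\operatorname{osc}(\theta'-\theta)\le Cr,\qquad\|\theta'-\theta\|_\mu\le Cre^{Cr}\sqrt q .$$
Hence $|W'_{ij}-W_{ij}|\le Cr$ and $\sum\mu_i\mu_j(R'_{ij}-R_{ij})^2\le Cr^2e^{Cr}q$. Also $|\mu_i'\mu_j'/(\mu_i\mu_j)-1|\le2re^{2r}$. Regard all forms as operators on $(V,\operatorname{Cov}_\mu)$. Then
$$\|L'-L\|\le Cre^{Cr},\qquad\|S'-S\|_{\mathrm{HS},\mu}\le Cre^{Cr}\sqrt q,\qquad\|L'^{-1}\|\le Ce^{2r}.$$
The claim follows from $J'-J=L'^{-1}\big[(S'-S)-(L'-L)J\big]$. ∎

By (c), the nonzero eigenvalues of $J$ come in pairs $\pm\mathrm i\omega_k$, and $q=2\sum_k\omega_k^2$. Consequently
$$\operatorname{tr}J=0,\qquad\log\det(I+\beta J)\ge\log(1+\beta^2q/2)\ge\beta^2\mathcal E(\mu)/C.\tag{8}$$

## Appendix B. Omitted Proofs in Section 3

From now on, $x_t$ and $y_t$ are the logits of $\pi_t$ and of the sampler $\mu_t$. We put $z=x_0$, $g_t=\theta(\mu_t)$, $J_t=J(y_t)$ and $q_t=q(y_t)$. The step size $\eta$ below lies in $[\beta/C,\beta]$.

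### B.1 Three lemmas

**Lemma 9 (Volume bound).** *Let $F_T:V\to V$ be $C^1$ maps with $\det\nabla F_T>0$. Suppose $\operatorname{osc}(F_T(z)-\gamma_Tz)\le r_T$ for all $z$, where $\gamma_T\in(0,1]$. Then for almost every $z$ and all large $T$,*
$$\det\nabla F_T(z)\le T^2(1+2r_T)^{K-1}.$$

*Proof.* The map $F_T$ is a proper local diffeomorphism of a Euclidean space. It is therefore a covering map, and so a bijection. In the coordinates $z_i-z_K$, it sends a unit cube $Q$ into a cube of side $1+2r_T$. Thus $\int_Q\det\nabla F_T\le(1+2r_T)^{K-1}$. By Markov's inequality, the bound fails on a subset of $Q$ of measure at most $T^{-2}$. Apply Borel–Cantelli on each cube of a tiling. ∎

**Lemma 10 (Contrast over a window).** *Let $I$ be a set of at most $n$ consecutive rounds on which $w_t=w_{t-1}+\eta(g_t-d_t)$. Suppose $d_t\in\mathbb R^K$, $\operatorname{osc}d_t\le C$ and $\operatorname{osc}(y_t-w_{t-1})\le C\eta$. Then*
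$$\sum_{t\in I}D(\mu_t)\le\frac C\eta+Ce^{C_0\eta n}\sum_{t\in I}\mathcal E(\mu_t)+C\sum_{t\in I}\mathbb E_{\mu_t}|d_t|,$$
*where $C_0$ is a constant of the same kind as $C$.*

*Proof.* Let $s$ be the first round of $I$, and freeze the reward $u=g_s$. For $\xi\in[0,1]$, let $\nu=\operatorname{softmax}(w_{t-1}+\xi(w_t-w_{t-1}))$, so that $\nu_i\asymp\mu_{t,i}$. Since $2\operatorname{Cov}_\nu(u,g_t)\ge\|g_t\|_\nu^2-\|g_t-u\|_\nu^2$,
$$\frac1\eta\frac{d}{d\xi}\langle\nu,u\rangle=\operatorname{Cov}_\nu(u,g_t-d_t)\ge\frac1C\|g_t\|_{\mu_t}^2-C\|g_t-u\|_{\mu_t}^2-C\,\mathbb E_{\mu_t}|d_t| .$$
Over the whole window, $\langle\nu,u\rangle$ changes by at most $\operatorname{osc}u\le C$. Hence
$$\sum_{t\in I}\|g_t\|_{\mu_t}^2\le\frac C\eta+C\sum_{t\in I}\big(\|g_t-u\|_{\mu_t}^2+\mathbb E_{\mu_t}|d_t|\big).$$
We have $\operatorname{osc}(y_t-y_s)\le C\eta n$. By Lemma 8(b) at $\mu_t$ and at $\mu_s$, together with (5),
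$$\|g_t-u\|_{\mu_t}^2\le\sum_{i,j}\mu_{t,i}\mu_{t,j}\big[(G_{ij}-g_{t,i}+g_{t,j})^2+(G_{ij}-u_i+u_j)^2\big]\le Ce^{C_0\eta n}\mathcal E(\mu_t).$$
Lemma 8(b) also gives $D(\mu_t)\le C\mathcal E(\mu_t)+4\|g_t\|_{\mu_t}^2$, which completes the proof. ∎

**Lemma 11 (From a small residual to collapse).** *Suppose $w_t=w_{t-1}+\eta g_t$ and $\operatorname{osc}(y_t-w_{t-1})+\operatorname{osc}(x_t-w_t)\le C\eta$ for all $t$. If $\sum_{t\le T}\mathcal E(\mu_t)\le CK\beta^{-2}\log T$ for all large $T$, then conclusions (i)–(iii) of Theorem 3 hold.*

*Proof.* Since $\pi_{t,i}\asymp\mu_{t,i}$, conclusion (i) is immediate. For (ii), split $[T]$ into $\lceil T/n\rceil$ windows of length at most $n=\lceil\log T/(2C_0\eta)\rceil$. Lemma 10 with $d_t=0$ gives
$$\sum_{t\le T}D(\mu_t)\le CT/\log T+O(\sqrt T\log T).$$

Now suppose $P$ has no ties, and let $\varepsilon_t=1-\max_i\mu_{t,i}$. Since $D(\mu_t)\ge\varepsilon_t\min_{i\ne j}G_{ij}^2$, the averages of $\varepsilon_t$ tend to zero. Both $\mu_t$ and $\pi_t$ lie within $C\varepsilon_t$ of the same vertex in $\ell_1$. So the average entropy tends to zero, and it remains to locate the averages of $\mu_t$.

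Let $j$ maximize $\mu_{t,j}$. By (6), $|f'_{ij}(g_{t,i}-g_{t,j})|\le C\varepsilon_t$ for all $i$, so $|g_{t,i}-g_{t,j}-G_{ij}|\le C\varepsilon_t$. Hence $\operatorname{osc}(g_t-G\mu_t)\le C\varepsilon_t$, and
$$\operatorname{osc}\Big(y_t-\eta G\sum_{s\le t}\mu_s\Big)=o(t).\tag{9}$$

We finish with the Lyapunov argument for continuous fictitious play (Harris, 1998; Hofbauer and Sorin, 2006). The paths $p^T(s)=T^{-1}\int_0^{sT}\mu_{\lceil u\rceil}\,du$ on $[0,1]$ are uniformly Lipschitz. By Arzelà–Ascoli, it suffices to show that $Gp(1)\le0$ for every subsequential uniform limit $p$. Such a limit has $p(0)=0$ and $\dot p\in\Delta_K$ almost everywhere.

Let $\phi(s)=\max_i(Gp(s))_i$. If $(Gp(s))_i<\phi(s)$, then by (9) there is $\delta>0$ such that, along the subsequence, $\mu_{t,i}\le e^{-\delta T}$ whenever $t/T$ is near $s$ and $T$ is large. So $p_i$ is constant near $s$, and $\dot p(s)$ is supported on the maximizers of $Gp(s)$. At an interior point where $p$ and $\phi$ are differentiable, each maximizer $i$ satisfies $\dot\phi=(G\dot p)_i$, because $\phi-(Gp)_i$ has a minimum there. Therefore $\dot\phi=\dot p^\top G\dot p=0$ almost everywhere, and $\phi(1)=\phi(0)=0$. ∎

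### B.2 Proof of Theorem 3

Take $\eta=\beta$, $w_t=x_t$ and $y_t=x_{t-1}$. The map $F_T:z\mapsto x_T$ satisfies $\operatorname{osc}(F_T(z)-z)\le C\beta T$ by Lemma 8(a). By the chain rule and (8), its Jacobian determinant is positive and
$$\log\det\nabla F_T=\sum_{t\le T}\log\det(I+\beta J_t)\ge\frac{\beta^2}{C}\sum_{t\le T}\mathcal E(\mu_t).$$
By Lemma 9, the left side is at most $(K+2)\log T$ for almost every $z$ and all large $T$. Apply Lemma 11. ∎

### B.3 Proof of Corollary 4

(a) If the two largest probabilities sum to less than $1-\varepsilon$, then three responses each have probability at least $\varepsilon/K$. In such a round, $\mathcal E(\pi_t)$ exceeds a fixed positive number. Apply Theorem 3(i).

(b) Without ties, a vertex lies in $\mathrm{ML}(G)$ only if it is a Condorcet winner. By Theorem 3(ii), the averages of $1-\max_j\pi_{t,j}$ tend to zero. If $\pi_t$ converged, or its most likely response were eventually constant, its averages would converge to a vertex. This contradicts Theorem 3(iii). The last claim follows from $(P\pi_t)_i\ge P_{ij}-(1-\pi_{t,j})$. ∎

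### B.4 Proof of Theorem 5

Here $x_t=\alpha x_{t-1}+(1-\alpha)\log\pi_{\rm ref}+\beta g_t$ and $\mu_t=\pi_{t-1}$. For $F_T:z\mapsto x_T$, inequality (8) with $\beta/\alpha$ in place of $\beta$ gives
$$\log\det\nabla F_T=\sum_{t\le T}\log\det(\alpha I+\beta J_t)\ge-(K-1)T\log\frac1\alpha+\frac{\beta^2}C\sum_{t\le T}\mathcal E(\mu_t).$$
Lemma 9 applies with $\gamma_T=\alpha^T$ and bounded $r_T$. So the left side is at most $2\log T+O(1)$ for almost every $z$. Since $\log(1/\alpha)\le2(1-\alpha)$, the first claim follows.

For the second, take $\eta=\beta$, $w_t=x_t$ and $d_t=\frac{1-\alpha}\beta\log(\mu_t/\pi_{\rm ref})$ in Lemma 10. We have
$$\operatorname{osc}(x_t-\log\pi_{\rm ref})\le\alpha^t\operatorname{osc}(z-\log\pi_{\rm ref})+C\beta/(1-\alpha),$$
so $\operatorname{osc}d_t\le C$ for large $t$. Under $\mu_t$, the positive part of $\log(\mu_t/\pi_{\rm ref})$ has mean at most $\Lambda$, and the negative part has mean at most $1$. Hence $\mathbb E_{\mu_t}|d_t|\le\beta/\Gamma$. Summing over windows of length $n$ gives
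$$\limsup_T\frac1T\sum_{t\le T}D(\pi_t)\le\frac C{\beta n}+\frac{Ce^{C_0\beta n}}\Gamma .$$
Choose $n=\lceil\log\Gamma/(2C_0\beta)\rceil$. ∎

## Appendix C. Omitted Proofs in Section 4

Assume $\beta\le1$. Set $\eta=\beta/\mathbb EN$ and $w_t=z+\eta\sum_{s=1}^tg_s$.

### C.1 A renewal representation

**Lemma 12.** *There are $\rho>1$ and sequences $h,h'$, depending only on the schedule, with $|h_k|+|h_k'|\le C\rho^{-4k}$ and $\sum_{k\ge1}h_k=\kappa+\frac12$, such that*
$$y_t=w_{t-1}+\eta\sum_{k=1}^{t-1}h_kg_{t-k},\qquad x_t=w_t+\eta\sum_{k=0}^{t-1}h'_kg_{t-k}.\tag{10}$$

*Proof.* Let $a(\zeta)=\mathbb E\zeta^N$, $b(\zeta)=\mathbb E\zeta^M$ and $g(\zeta)=\sum_{t\ge1}g_t\zeta^t$. By (4), the sequences $x_t-z$ and $y_t-z$ have generating functions $\beta g/(1-a)$ and $\beta bg/(1-a)$. So (10) holds with the coefficients of
$$h(\zeta)=\frac{b(\zeta)\,\mathbb EN}{1-a(\zeta)}-\frac\zeta{1-\zeta},\qquad h'(\zeta)=\frac{\mathbb EN}{1-a(\zeta)}-\frac1{1-\zeta}.$$
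By the gcd condition, the only zero of $1-a$ in the closed unit disc is a simple zero at $1$. The poles at $1$ cancel, so both functions are analytic on a larger disc. This gives the decay. With $\varepsilon=1-\zeta$,
$$1-a=\varepsilon\,\mathbb EN-\tfrac12\varepsilon^2\,\mathbb E[N(N-1)]+O(\varepsilon^3),\qquad b=1-\varepsilon\,\mathbb EM+O(\varepsilon^2).$$
Substituting gives $h(1)=\kappa+\frac12$. ∎

In particular, $\operatorname{osc}(y_t-w_{t-1})+\operatorname{osc}(x_t-w_t)\le C\eta$ and $\operatorname{osc}(y_t-y_s)\le C\eta|t-s|$. We take $\beta_0$ so small that each of the finitely many factors $e^{C\eta}$ arising below is at most $\rho$.

### C.2 Proof of Theorem 7(a)

**Lemma 13 (Volume growth with memory).** *For small $\eta$, the map $z\mapsto w_T$ has positive Jacobian determinant, and for all $z$ and $T$,*
$$\Big|\log\det\nabla w_T+\kappa\eta^2\sum_{t\le T}q_t\Big|\le C\eta^3\sum_{t\le T}q_t+C\eta^2 .$$

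*Proof.* Let $\mathbf E$ be the block column of $T$ identity maps, and let $\mathbf J$ be the block row $(J_1,\dots,J_T)$. Let $\mathbf Z$ have blocks $\eta(1+h_{t-s})J_s$ for $s<t$, and zero blocks otherwise. Differentiating (10) gives $\nabla w_T=I+\eta\mathbf J(I-\mathbf Z)^{-1}\mathbf E$. Since $\det(I-\mathbf Z)=1$, Sylvester's determinant identity yields
$$\det\nabla w_T=\det(I+X),\qquad X=\eta\mathbf E\mathbf J-\mathbf Z .$$
The blocks are $X_{ts}=\eta c_{t-s}J_s$, where $c_k=1$ for $k\le0$ and $c_k=-h_k$ for $k\ge1$.

The matrix $X$ is similar to the matrix $\tilde X$ with blocks $\rho^{2(t-s)}X_{ts}$, and $|c_k|\rho^{2k}\le C\rho^{-2|k|}$ for all $k\in\mathbb Z$. Give the $t$-th copy of $V$ the norm $\|\cdot\|_{\mu_t}$. By (5) and Lemma 8(c),
$$\|\tilde X_{ts}\|_{\rm HS}\le C\eta\rho^{-|t-s|}\sqrt{q_s}.$$
Since $q_s\le C$, the Schur test gives $\|\tilde X\|\le C\eta\le\frac12$. Also $\|\tilde X\|_{\rm HS}^2\le C\eta^2\sum_tq_t$. So the determinant is positive, and its logarithm is given by the trace series. Using $|\operatorname{tr}\tilde X^n|\le\|\tilde X\|^{n-2}\|\tilde X\|_{\rm HS}^2$ for $n\ge3$,
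$$\Big|\log\det(I+X)-\operatorname{tr}X+\tfrac12\operatorname{tr}X^2\Big|\le C\eta^3\sum_tq_t .$$

By (8), $\operatorname{tr}X=0$. Since $c_kc_{-k}=c_{|k|}$,
$$\operatorname{tr}X^2=\eta^2\sum_{t,s\le T}c_{|t-s|}\operatorname{tr}(J_sJ_t).$$
Lemma 8(c,d) gives
$$|\operatorname{tr}(J_sJ_t)+q_t|=|\operatorname{tr}((J_s-J_t)J_t)|\le C\eta|t-s|\rho^{|t-s|}q_t .$$
Replacing $\operatorname{tr}(J_sJ_t)$ by $-q_t$ thus changes $\operatorname{tr}X^2$ by at most $C\eta^3\sum_tq_t$. Extending the sum over $s$ to $\mathbb Z$ then changes it by at most $C\eta^2$. Finally, $\sum_{k\in\mathbb Z}c_{|k|}=1-2\sum_{k\ge1}h_k=-2\kappa$. So $\operatorname{tr}X^2$ equals $2\kappa\eta^2\sum_tq_t$ up to these errors. ∎

If $\kappa<0$ and $\eta$ is small, Lemma 13 gives
$$\log\det\nabla w_T\ge\tfrac12|\kappa|\eta^2\sum_{t\le T}q_t-C\eta^2 .$$
Since $\operatorname{osc}(w_T-z)\le C\eta T$, Lemma 9 bounds the left side by $(K+2)\log T$ for almost every $z$ and all large $T$. As $q_t\asymp\mathcal E(\mu_t)$, Lemma 11 gives (i)–(iii). The proof of Corollary 4 uses only these conclusions. ∎

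### C.3 Proof of Theorem 7(b) and (c)

Let $\nu_t=\operatorname{softmax}(w_t)$ and $v_t=\|g_t\|_{\mu_t}$.

**Lemma 14.** *For small $\eta$, there are numbers $\delta_t$ such that, for every $p\in\Delta_K$,*
$$\mathrm{KL}(p\|\nu_t)-\mathrm{KL}(p\|\nu_{t-1})=\delta_t-\eta\langle p-\mu_t,g_t\rangle,$$
$$\sum_{t\le T}|\delta_t+\kappa\eta^2v_t^2|\le C\eta^3\sum_{t\le T}v_t^2+C\eta^2(\operatorname{osc}g_1)^2 .$$
*Moreover, if $v_t\to0$, then $\|\nu_t-\mu_t\|_1+\|\pi_t-\mu_t\|_1\to0$.*

*Proof.* Differentiating the divergence along the segment from $w_{t-1}$ to $w_t$ gives the identity, with
$$\delta_t=\eta\int_0^1\langle\operatorname{softmax}(w_{t-1}+\xi\eta g_t)-\operatorname{softmax}(y_t),\,g_t\rangle\,d\xi .$$
Put $\bar v_t=\sum_{s\le t}\rho^{s-t}v_s$. By Lemma 8(c), (10) and (5),
$$\operatorname{osc}(g_{t+1}-g_t)\le C\|y_{t+1}-y_t\|_{\mu_t}\le C\eta\bar v_t.\tag{11}$$
Since $\bar v_t\le C\max_{s\le t}\operatorname{osc}g_s$, induction gives $v_t\le\operatorname{osc}g_t\le\rho^t\operatorname{osc}g_1$.

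By Lemma 12, $w_{t-1}+\xi\eta g_t-y_t=\eta\big[(\xi-\kappa-\frac12)g_t+r_t\big]$, where
$$r_t=\sum_{k=1}^{t-1}h_k(g_t-g_{t-k})+\sum_{k\ge t}h_kg_t .$$
From (11) and $\bar v_s\le\rho^{t-s}\bar v_t$ for $s\le t$, we get $\|r_t\|_{\mu_t}\le C\eta\bar v_t+C\rho^{-4t}v_t$.

The integrand in $\delta_t$ is an average of $\eta\operatorname{Cov}_\nu\big((\xi-\kappa-\frac12)g_t+r_t,\,g_t\big)$ over policies $\nu$ with $|\nu_i/\mu_{t,i}-1|\le C\eta$. Since $\int_0^1(\xi-\kappa-\frac12)\,d\xi=-\kappa$,
$$|\delta_t+\kappa\eta^2v_t^2|\le C\eta^3v_t\bar v_t+C\eta^2\rho^{-2t}(\operatorname{osc}g_1)^2 .$$
Now sum, using Young's inequality $\sum_{t\le T}v_t\bar v_t\le C\sum_{t\le T}v_t^2$.

Finally, (10) gives $\|w_t-y_t\|_{\mu_t}+\|x_t-y_t\|_{\mu_t}\le C\eta\bar v_t$. The derivative of softmax at a policy $\nu$ in direction $u$ has $\ell_1$ norm at most $\|u\|_\nu$. With (5), this proves the last claim. ∎

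Let $\kappa>0$ and let $\eta$ be small. Lemma 14 gives, for every $p\in\Delta_K$,
$$\mathrm{KL}(p\|\nu_T)+\frac{\kappa\eta^2}2\sum_{t\le T}v_t^2+\eta\sum_{t\le T}\langle p-\mu_t,g_t\rangle\le\mathrm{KL}(p\|\pi_0)+C\eta^2(\operatorname{osc}g_1)^2.\tag{12}$$

It also gives a *convergence criterion*. Suppose $\sum_tv_t^2<\infty$, and $p'$ is a limit point of $\mu_t$ with $\sum_t|\langle p'-\mu_t,g_t\rangle|<\infty$. Then $\mathrm{KL}(p'\|\nu_t)$ has absolutely summable increments and tends to zero along a subsequence. Hence $\nu_t$, $\mu_t$ and $\pi_t$ all converge to $p'$.

**Part (b).** For IPO, $g_t=A\mu_t$. So $\langle p-\mu_t,g_t\rangle=-\mu_t^\top Ap$, which is nonnegative for every Nash policy $p$. The bound on $\mathrm{KL}(p\|\pi_t)$ follows from (12) and $\operatorname{osc}(x_t-w_t)\le C\eta$.

Tucker's (1956) theorem states that every skew-symmetric $A$ admits $p\in\Delta_K$ with $Ap\le0$ and $p-Ap>0$. Let $U$ be the support of this $p$. Then $(Ap)_j<0$ for $j\notin U$. Every Nash policy $\tilde p$ has $\tilde p^\top Ap\ge0$, and so is supported in $U$.

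Apply (12) to $p$. It shows that $\nu_t$, and hence $\mu_t$, is bounded below on $U$. It also shows that $\sum_tv_t^2<\infty$ and $\sum_t\mu_t(U^c)<\infty$. Any limit point $p'$ of $\mu_t$ therefore has support $U$. Since $v_t^2=\sum_i\mu_{t,i}(A\mu_t)_i^2\to0$, the vector $Ap'$ vanishes on $U$. Thus $|\mu_t^\top Ap'|\le\mu_t(U^c)$ is summable, and the criterion gives convergence to $p'$.

If $(Ap')_j>0$ for some $j$, then $w_{t,j}-w_{t,i}\to\infty$ for $i\in U$. This contradicts the lower bound on $\nu_{t,i}$. So $p'$ is a Nash policy. ∎

**Part (c).** A fully mixed Nash policy $p$ satisfies $Ap=0$. For bounded $u$,
$$f'_{ij}(u)=2\ell'(0)A_{ij}+\ell''(0)u+O(u^2).$$
By (6), $\theta(\mu)=0$ in $V$ if and only if $A\mu=0$, and in general
$$\theta_i(\mu)-\langle\mu,\theta(\mu)\rangle=-\frac{2\ell'(0)}{\ell''(0)}(A\mu)_i+O\big((\operatorname{osc}\theta(\mu))^2\big).$$
If $p'\in\Delta_K$ and $Ap'=0$, then $\langle p'-\mu,A\mu\rangle=0$. Since $(\operatorname{osc}\theta)^2\le2\|\theta\|_\mu^2/\min_i\mu_i$, we obtain
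$$|\langle p'-\mu,\theta(\mu)\rangle|\le C\|p'-\mu\|_1\,\|\theta(\mu)\|_\mu^2/\min_i\mu_i.\tag{13}$$

Choose a compact neighborhood $\mathcal U\subset\Delta_K^\circ$ of $p$ on which the right side of (13), with $p'=p$, is at most $\frac14\kappa\eta\|\theta(\mu)\|_\mu^2$. Let $\varepsilon$ be the right side of (12). Since $g_1=\theta(\pi_0)$, we have $\varepsilon\to0$ as $\pi_0\to p$.

If $\mu_1,\dots,\mu_T\in\mathcal U$, then (12) gives
$$\mathrm{KL}(p\|\nu_T)+\tfrac14\kappa\eta^2\sum_{t\le T}v_t^2\le\varepsilon .$$
Hence $\|\nu_T-p\|_1\le\sqrt{2\varepsilon}$ by Pinsker's inequality. By (10), also $\operatorname{osc}(y_{T+1}-w_T)\le C\eta\max_{t\le T}\operatorname{osc}g_t=O(\sqrt\varepsilon)$, uniformly in $T$. For $\pi_0$ close enough to $p$, these bounds put $\mu_{T+1}$ in $\mathcal U$.

By induction, all $\mu_t$ lie in $\mathcal U$, and $\sum_tv_t^2<\infty$. A limit point $p'\in\mathcal U$ has $\theta(p')=0$, so $Ap'=0$. By (13), the criterion applies, and $\pi_t\to p'$. ∎

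## References

- M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.
- J. P. Bailey, S. G. Nagarajan and G. Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134, 2021.
- J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- D. Balduzzi, K. Tuyls, J. Perolat and T. Graepel. Re-evaluating evaluation. *NeurIPS*, 2018.
- D. Calandriello et al. Human alignment of large language models through online preference optimisation. *ICML*, 2024.
- Y. Chen, Y. He, M. I. Jordan and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
- Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.
- Y. K. Cheung and G. Piliouras. Chaos, extremism and optimism: Volume analysis of learning in games. *NeurIPS*, 2020.
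- C. Daskalakis and I. Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. *ITCS*, 2019.
- P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51, 1984.
- Y. Fujimoto, K. Abe and K. Ariu. Learning from delayed feedback in games via extra prediction. *NeurIPS*, 2025.
- A. Gorbatovski et al. Learn your reference model for real good alignment. arXiv:2404.09656, 2024.
- C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22, 1998.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B*, 6, 2006.
- X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.
- K. Liu, Q. Long, Z. Shi, W. J. Su and J. Xiao. Statistical impossibility and possibility of aligning LLMs with human preferences: From Condorcet paradox to Nash equilibrium. arXiv:2503.10990, 2025.
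- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- *Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds.* arXiv:2612.48891.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.
- Y. Tang et al. Generalized preference optimization: A unified approach to offline alignment. *ICML*, 2024.
- A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
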